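\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Global Convergence Theory for Over-Parameterized Two-Layer Networks:\\ Plain SGD Learns Every Well-Separated Teacher in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on an over-parameterized two-layer network recovers a teacher network once the loss is small. Guarantees from a random start have required special teachers (with one, two or nearly orthogonal neurons), modified algorithms, or exponentially many neurons. We prove a guarantee for every ReLU or absolute value teacher whose neurons are separated in angle. The teacher neurons may be strongly correlated or linearly dependent, and the output weights may have either sign. The algorithm is mini-batch SGD on the square loss with noisy labels, one constant step size, and i.i.d.\ Gaussian initialization at a scale between the mean-field and kernel scales. For $r$ teacher neurons with constant separation in dimension $d$, where $\log d\le r\le d^{c}$, the width, running time and sample size are $d^{O(\log r)}$. Exactly $r$ student neurons become large, one on each teacher neuron. The order of the exponent is optimal for correlational statistical query algorithms. In the proof, almost all neurons stay lazy and cancel the low-degree harmonics of the residual, which decouples the teacher neurons for the remaining few.
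\end{abstract}

\section{Introduction}
Wide neural networks are easier to train than narrow ones, and two general theories try to say why. In the Neural Tangent Kernel (NTK) theory the network behaves like a linear model, so it learns no features (Jacot et al., 2018; Chizat et al., 2019). In the mean-field theory features are learned, but the general guarantees need infinite or exponential width (Chizat and Bach, 2018; Mei et al., 2018).

The standard test for a better theory is the teacher-student problem. Inputs are Gaussian, labels come from a two-layer teacher with $r$ neurons, and a wider student should recover those neurons. Zhou, Ge and Jin (2021) solved the local part of this problem. For any positive teacher with separated neurons, they showed that gradient descent recovers the teacher once the loss is below an inverse polynomial threshold. They asked when gradient descent reaches that threshold by itself.

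Progress on their question has been confined to special cases. The main obstacle is that correlated teacher neurons pull a random student neuron toward their average. The students must then separate by repelling each other, in a landscape that has spurious local minima (Safran and Shamir, 2018), even at arbitrary width (Zimmermann et al., 2026). The case of two teacher and two student neurons was analyzed only recently (Li et al., 2026). We study the general question:

\begin{center}
\textit{Can ordinary gradient training from a random start recover an arbitrary separated teacher\\ without exponential resources, and what does it cost?}
\end{center}

\begin{theorem}[Informal]\label{thm:informal}
Consider any two-layer teacher with $r$ neurons, $\log d\le r\le d^c$, whose pairwise angles are at least a constant and whose output weights have magnitude between $1/r$ and $r$. SGD from Gaussian initialization, with width, number of steps and batch size $d^{O(\log r)}$, reaches loss $1/r$ and matches each teacher neuron with exactly one student neuron. Every correlational statistical query algorithm for this class has complexity $d^{\Omega(\log r)}$.
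\end{theorem}

The algorithm has no tensor initialization, stages, projections, regularizer or resampling of neurons. The choice that matters is the initialization scale. Each neuron starts very small, but the total squared norm is large. Most neurons then act together as a kernel machine and remove the harmonics of degree below $k\approx\log r$ from the residual. What remains has a sharp peak at every teacher neuron, and one student neuron climbs each peak.

The width in Theorem~\ref{thm:informal} is quasi-polynomial, so the over-parameterization is not mild. Our lower bound concerns the cost of correlational learning and does not bound the width alone.

\subsection{Related Work}
\paragraph{Local convergence} Besides Zhou, Ge and Jin (2021), local guarantees were given by Chizat (2022) and Akiyama and Suzuki (2021), who extend them to global ones with a regularizer and exponential width. Chizat et al.\ (2026) treat teachers that have a density.

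\paragraph{Global convergence for special teachers} Xu and Du (2023) treat one teacher neuron and Li et al.\ (2026) treat two. Li, Ma and Zhang (2020) treat orthogonal teachers with truncated gradient descent. Oko et al.\ (2024) and Ren et al.\ (2025) treat nearly or exactly orthogonal teachers whose activation has high information exponent (Ben Arous et al., 2021). \c{S}im\c{s}ek et al.\ (2025) show that, for the correlation loss, the average of correlated teacher neurons can become a local minimum. We borrow from Ge et al.\ (2021) and Ren et al.\ (2025) the idea that the best aligned neuron wins a race and then shuts down its competitors. In those papers the decoupling comes from orthogonality and the choice of activation. Here it is produced by training.

\paragraph{Kernel regime and low-degree terms} Kernel methods in high dimension fit a target one degree at a time (Ghorbani et al., 2021) and are inefficient even for one neuron (Yehudai and Shamir, 2019). Removing low-degree terms to expose hidden directions is a known device, implemented through the loss by Ge, Lee and Ma (2018) and through preprocessing by Damian et al.\ (2022). Closest in spirit, Nichani et al.\ (2022) use a designed regularizer so that the NTK fits a low-degree polynomial while a second-order term fits a sparse one.

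\paragraph{Other algorithms and lower bounds} Moment methods learn two-layer networks under non-degeneracy conditions (Awasthi et al., 2021), and in general with exponent $O(r^2)$ (Chen and Narayanan, 2023). Positive teachers can be learned in polynomial time by specialized algorithms (Diakonikolas et al., 2026; Zheng, 2026). Goel et al.\ (2020) and Diakonikolas et al.\ (2020) prove correlational lower bounds for signed teachers whose separation tends to zero. Our lower bound adapts their arguments to constant separation.

\subsection{Outline}
Section~\ref{sec:prelim} defines the model and Section~\ref{sec:main} states the results. Section~\ref{sec:why} explains the role of the initialization scale. Section~\ref{sec:overview} reduces the main theorem to a sequence of lemmas, which are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}
\begin{definition}[Teacher-student setup]\label{def:setup}
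Let $\varphi$ be the ReLU or the absolute value. The teacher and the student are
\[
f^*(x)=\sum_{i=1}^r b_i\,\varphi(v_i^\top x),\qquad f(x)=\sum_{j=1}^m s_j\|w_j\|\,\varphi(w_j^\top x),
\]
where the $v_i\in\R^d$ are unit vectors and the $s_j\in\{\pm1\}$ are fixed signs. A sample is $(x,y)$ with $x\sim N(0,I_d)$ and $y=f^*(x)+\zeta$, where $\zeta\sim N(0,1)$ is independent of $x$. The loss is $L(W)=\frac12\E(f(x)-f^*(x))^2$.
\end{definition}

This is the parameterization of Zhou, Ge and Jin (2021), with signs added so that negative teacher weights can be represented. The label noise is used in one step of the proof (Lemma~\ref{lem:typical}). If the labels are noiseless, the learner can add it.

\paragraph{Algorithm} Draw all $w_j\sim N(0,\frac{\sigma^2}{md}I_d)$ and all uniform signs $s_j$ independently. At each step draw $M$ fresh samples and update
\begin{equation}\label{eq:sgd}
W\leftarrow W-\eta\,\nabla_W\frac1{2M}\sum_{(x,y)}(f(x)-y)^2 .
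\end{equation}

\begin{assumption}[Separation]\label{as:sep}
For some $\Delta\in(0,1]$, we have $\arccos|v_i^\top v_{i'}|\ge\Delta$ for all $i\ne i'$.
\end{assumption}
\begin{assumption}[Bounded weights]\label{as:norm}
For all $i$, we have $0<w_{\min}\le|b_i|\le w_{\max}$.
\end{assumption}

\paragraph{Notation} Neuron $j$ has \emph{direction} $u_j=w_j/\|w_j\|$ and \emph{mass} $a_j=\|w_j\|^2$. For a function $q$ on the unit sphere, $\|q\|_2$ is its norm under the uniform probability measure, $\nabla q$ is its spherical gradient, and $q_l$ is its spherical harmonic component of degree $l$. If $q$ is a polynomial, $\partial^pq$ is the tensor of $p$-th Euclidean derivatives of its harmonic extension. We write $x=y\pm z$ for $|x-y|\le z$.

\section{Main Results}\label{sec:main}
\subsection{Global Convergence}
\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $C$ such that the following holds under Assumptions~\ref{as:sep} and~\ref{as:norm}. Let $\epsilon,\delta\in(0,1)$, let
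\[
Q\ge\max\{3,\ r,\ \Delta^{-1},\ w_{\max},\ w_{\min}^{-1},\ \epsilon^{-1},\ \delta^{-1},\ \log d\},
\]
and suppose $d\ge Q^{C/\Delta^2}$. One can choose $\sigma,\eta,m,M$ and the number of steps as functions of $(d,Q,\Delta)$, with the last three at most
\[
d^{\,C\Delta^{-2}\log Q},
\]
so that with probability at least $1-\delta$ the last iterate of \eqref{eq:sgd} has these properties:
\begin{enumerate}[(i)]
\item $L(W)\le\epsilon$.
\item There are distinct neurons $j(1),\dots,j(r)$ such that $s_{j(i)}=\sgn b_i$ and $\|w_{j(i)}\|w_{j(i)}$ is within distance $\epsilon$ of $b_iv_i$ or $-b_iv_i$.
\item Every other neuron has mass at most $m^{-1/2}$, and its direction has moved by at most $d^{-1/3}$.
\end{enumerate}
\end{theorem}

For ReLU, the sign ambiguity in (ii) amounts to a linear function, which the small neurons supply together. Neuron $j(i)$ is the neuron of the correct sign that is best aligned with $\pm v_i$ at initialization. So the neurons that survive are determined before training begins, in the spirit of the lottery ticket hypothesis (Frankle and Carbin, 2019).

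\paragraph{Small dimension and overcomplete teachers} The condition on $d$ can always be met by appending independent Gaussian coordinates to the input. This preserves both assumptions and increases $Q$ at most polynomially. For constant $\Delta$ the cost is then $(dQ)^{O(\log Q)}$ for all $d$ and $r$, including $r\gg d$.

\subsection{Reaching the Local Convergence Regime}
Let $\varphi=|\cdot|$ and let all $b_i$ and $s_j$ be positive. Zhou, Ge and Jin (2021) prove that there is $\epsilon_0=\poly(\Delta,r^{-1},w_{\max}^{-1},w_{\min})$ with the following property. From any $W$ with $L(W)\le\epsilon_0$, population gradient descent with step size $\eta'\le c/(rw_{\max})$ reaches loss $\epsilon'$ in $O(rw_{\max}/(\epsilon'\eta'))$ steps, for every $\epsilon'>0$.

\begin{corollary}
Let $\varphi=|\cdot|$ and $b_i>0$. Apply Theorem~\ref{thm:main} with $\epsilon=\min\{\sqrt{\epsilon_0}/r,\ w_{\min}/2,\ 1/2\}$ and delete the neurons of mass below $w_{\min}/2$. With probability at least $1-\delta$, exactly $r$ neurons remain, and population gradient descent from them converges to zero loss at the rate above.
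\end{corollary}
\begin{proof}
By (ii) and (iii), the remaining neurons are $j(1),\dots,j(r)$. They have positive signs, and their loss is at most $(r\epsilon)^2/2\le\epsilon_0$.
\end{proof}

\subsection{A Matching Lower Bound}
A \emph{correlational query} is a function $\psi$ with $\E\psi(x)^2\le1$. Its answer is $\E[y\psi(x)]$ up to an additive tolerance. Population gradients of the square loss see the labels only through such expectations, so this is the usual model of gradient methods with limited precision. It does not cover arbitrary algorithms that see the samples.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,r_0>0$ such that the following holds. Let $r\ge r_0$ be a power of two and let $d\ge(\log_2r)^7$. There is a distribution over teachers with $r$ neurons, $\Delta=1$ and $b_i=\pm1$ on which every algorithm that makes at most $d^{c\log r}$ correlational queries of tolerance $d^{-c\log r}$ fails: for some valid answers, its output has loss at least $1$ with probability at least $0.9$.
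\end{theorem}

\section{Small Initialization vs.\ Large Initialization}\label{sec:why}
This section is heuristic and is not used in the proofs.

If the total mass $\sigma^2$ is small, a neuron initially climbs the function $u\mapsto\E[f^*(x)\varphi(u^\top x)]$. A random $u$ is almost orthogonal to every $v_i$, so the terms of lowest degree dominate. These depend only on $\sum_ib_iv_i$ and $\sum_ib_iv_iv_i^\top$, which do not identify the $v_i$. We would rather climb $\sum_ib_i(v_i^\top u)^k$ with $k\gg\Delta^{-2}\log r$. Near one teacher neuron, the influence of the others is then only about $r\cos^k\Delta$.

A large total mass has this effect. The neurons fit the harmonics of degree $l$ collectively, at a rate of roughly $\sigma^2d^{1-l}$. A neuron with initial correlation $z$ climbs a peak of degree $k$ in time roughly $z^{2-k}\approx d^{k/2-1}$. When $\sigma^2\approx d^{k/2}$, this is much longer than the time needed to fit degree $k-2$, and it can be made shorter than the time needed to fit degree $k$.

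It may seem that the same neurons cannot both stay lazy and climb. But the climbing time is very sensitive to $z$. The best of $m$ neurons has $z\approx\sqrt{2\log m/d}$, and it reaches the peak before a typical neuron has moved appreciably. It then grows and cancels the teacher neuron in all degrees at once. This gives error $e^{-\Omega(\Delta^2k)}$, whereas fitting only the first $k$ degrees of a neuron leaves error of order $k^{-3/2}$.

Two difficulties remain. First, a single stray neuron can grow to macroscopic size, so we must control all $m$ neurons, in a force field that depends on them. Second, a growing neuron puts low degrees back into the residual for a while. This disturbance is far stronger than the signal that guides the next climber.

\section{Proof Overview: A Lazy Bulk and $r$ Winners}\label{sec:overview}
\subsection{Parameters and Conventions}
Choose large absolute integers $C_0,C_1,A,C_2$, in this order. Let $k$ be the least multiple of $4$ above $C_0\Delta^{-2}\log Q$. The constant $C$ of Theorem~\ref{thm:main} is taken so large that $d\ge e^{C_2k}$. Put
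\begin{gather*}
n=C_1k,\qquad m=d^{A^{21}k},\qquad \eta=d^{-n},\qquad M=d^n,\\
\tau=\sqrt{2\log m/d},\qquad \tau_0=A^{-10}\tau,\qquad \tau_1=\sqrt{k/d},\\
\gamma=10^{-4}\Delta^2,\qquad \chi=e^{-\gamma k/4},\qquad \rho=A^{-k},\\
T=\lceil Q^{C_T}\tau^{2-k}\rceil,\qquad \sigma^2=\rho\,\tau_1^{2-2k}/T,\qquad \theta_0=T/\sqrt d .
\end{gather*}
Here $C_T$ is an absolute constant fixed in Lemma~\ref{lem:init}. We run $T/\eta$ steps, place consecutive iterates at time distance $\eta$, and interpolate linearly. Derivatives at step times are one-sided.

We use three kinds of bounds, whose constants may change between occurrences.
\begin{itemize}
\item From now on, $\poly$ is a factor at most $Q^C$, with $C$ independent of $C_0,C_1,A,C_2$. Since $Q\ge\log d\ge C_2k$, both $n$ and $\log m$ are $\poly$.
\item In $C^k$, the constant $C$ may depend on $C_1$ only. Every $\poly$ is at most $e^k$.
\item $\negl$ has size at most $d^{Ck-cn}$, with $C,c>0$ independent of $C_0,C_1,A,C_2$. It absorbs factors $d^{O(k)}$, and each such term is at most $d^{-10k}$.
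\end{itemize}
The order of the constants ensures
\[
\poly\cdot\chi\ll1,\quad C^k\sqrt\rho\le\chi^4,\quad 5\tau\le d^{-1/3},\quad d^{-1/4}\le\rho^{10},\quad 1\le\sigma^2\le d^k,\quad d^2\le T\le d^k .
\]
Also $1/k\le\gamma$ and $d\tau_0^2=2Ak\log d$, so $\tau_1\le\tau_0$.

\subsection{The Potential and Its Harmonics}
For unit $u,v$ let $K(u^\top v)=\E[\varphi(u^\top x)\varphi(v^\top x)]$. This is the arc-cosine kernel: $K''(z)$ is a positive multiple of $(1-z^2)^{-1/2}$, and $K(1),K'(1)\le1$. We have $K(z)=\sum_l\alpha_lz^l$ with $\alpha_l\asymp(l+1)^{-5/2}$ for even $l$, $\alpha_1\in\{0,1/4\}$, and $\alpha_l=0$ for other $l$.

Write also $K=\sum_l\kappa_lP_l$, where $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. Degrees with $\kappa_l=0$, which include all odd $l\ge3$, are omitted throughout. Let $N_l$ be the dimension of the harmonics of degree $l$. The reproducing kernel space of $K$ has norm $\|q\|_K^2=\sum_l(N_l/\kappa_l)\|q_l\|_2^2$. Define
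\[
q_\lo=\sum_{l<k}q_l,\qquad q_\hi=q-q_\lo,\qquad H=\sum_{l\ge k}\kappa_lP_l,\qquad \D q(u)=2q(u)u+\nabla q(u).
\]
The map $u\mapsto K(u^\top\cdot)$ is bounded by $1$ and $1$-Lipschitz in $\|\cdot\|_K$, so $\|\D q(u)\|\le3\|q\|_K$. If $q$ has degree at most $n$, Bernstein's inequality on great circles shows that $\D q$ is Lipschitz with constant $\poly\,\|q\|_K$. Finally,
\[
\sigma^2\E_u\|\D q(u)\|^2=\sum_l\lambda_l\|q_l\|_K^2,\qquad\text{where }\lambda_l=\sigma^2\big(4+l(l+d-2)\big)\kappa_l/N_l .
\]

\begin{lemma}[Kernel estimates]\label{lem:kernel}
Let $z\in[-1,1]$ and $z_+=\max\{|z|,\tau_0\}$.
\begin{enumerate}[(a)]
\item For $k/4\le l\le n$ and $p\le2$, $|P_l^{(p)}(z)|\le\poly\,z_+^{l-p}$. Also $P_l'>0$ on $[\tau_0,1]$.
\item $H$ is even, $|H^{(p)}(z)|\le\poly\,z_+^{k-p}$ for $p\le1$, and $|H''(z)|\le\poly\,z_+^{k-2}/\sqrt{1-z^2}$. On $[\tau_0,1]$ we have $z^k/\poly\le H(z)\le zH'(z)$.
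\item If $l\ge k$, then $\lambda_l\le C^k\rho/T$. If $l<k$, then $\lambda_l\ge C^{-k}\sigma^2\tau_1^{2\max\{l-1,0\}}\ge d/T$. If $l<k/4$, then $\lambda_l\ge d$.
\end{enumerate}
\end{lemma}

The \emph{potential} is
\[
V(u)=\E[(f^*-f)(x)\varphi(u^\top x)]=\sum_ib_iK(v_i^\top u)-\sum_js_ja_jK(u_j^\top u).
\]
It satisfies $\|V\|_K^2=2L$ and $-\nabla_{w_j}L=s_j\|w_j\|\D V(u_j)$.

\begin{lemma}[SGD follows the flow]\label{lem:flow}
With probability at least $1-1/m$, as long as $t\le T$ and $\sum_ja_j\le d^{2k}$, every neuron satisfies $\dot w_j=s_j\|w_j\|(\D V(u_j)+\negl)$. Equivalently,
\[
\dot u_j=s_j\nabla V(u_j)+\negl,\qquad \tfrac{d}{dt}\log a_j=4s_jV(u_j)+\negl .
\]
\end{lemma}

\subsection{Winners and Typical Neurons}
Let $z_{ij}=|v_i^\top u_j(0)|$. Neuron $j$ is a \emph{candidate for $i$} if $z_{ij}\ge(1-\gamma)\tau$. The \emph{winner} $j(i)$ maximizes $z_{ij}$ among neurons with $s_j=\sgn b_i$. We call it winner $i$ and write $g_i$ and $c_i$ for its direction and mass. Its predicted escape time is
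\[
S_i=\frac{\Psi(z_{i,j(i)})}{|b_i|},\qquad\text{where }\Psi(z)=\int_z^{3\tau/2}\frac{dx}{(1-x^2)H'(x)} .
\]
By Lemma~\ref{lem:kernel}, $\Psi(z)\le\poly\,z^{2-k}$ on $[\tau/2,2\tau]$ and $\Psi(z)\ge z^{2-k}/\poly$ on $[\tau/2,1.4\tau]$.

\begin{lemma}[Initialization]\label{lem:init}
There is $\beta\ge1/\poly$ such that the following hold at time $0$ with probability at least $1-1/(2Q)$.
\begin{enumerate}[(a)]
\item $a_j=(1\pm\rho^4)\sigma^2/m$ and $|u_j^\top u_{j'}|\le3\tau$ for all $j\ne j'$, and $\E_xf(x)^2=\negl$. Every polynomial $Y$ of degree at most $n+1$ satisfies $\frac1m\sum_jY(u_j)^2=(1\pm\rho^4)\|Y\|_2^2$.
\item The projection of each $u_j$ on the span of any one or two teacher neurons has norm at most $(1+1/k)\tau$. No neuron is a candidate for two teacher neurons.
\item $z_{i,j(i)}\ge(1-1/k)\tau$, $\beta T\le S_i\le T/2$, and $|S_i-S_{i'}|\ge\beta T$ for $i\ne i'$. Every other candidate $j$ for $i$ with $s_j=\sgn b_i$ has $\Psi(z_{ij})/|b_i|\ge S_i+\beta T$.
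\end{enumerate}
\end{lemma}

The neurons that are not winners form the \emph{bulk}. We split $V=F-B$, where
\[
F=\sum_i\big(b_iK(v_i^\top\cdot)-\sgn(b_i)c_iK(g_i^\top\cdot)\big),\qquad B=\sum_{j\in\text{bulk}}s_ja_jK(u_j^\top\cdot),
\]
and we put $\Phi(t)=\int_0^tV$. The orientation of $v_i$ affects only $F_1$, for which we use nothing but its boundedness and its increments in time. So in the formulas below we orient $v_i$ so that $v_i^\top g_i(0)>0$.

A polynomial of degree $l$ is much smaller at a random point than at its maximum. We need this for polynomials that depend on the whole training run. Call neuron $j$ \emph{$\bar\tau$-typical} if the following hold at every $t\le T$ such that $a_j\le m^{-1/2}$ and $\sum_{j'}a_{j'}\le d^{2k}$ on $[0,t]$.
\begin{enumerate}[(T1)]
\item For all $i$, $z_{ij}\le5\bar\tau$. If $j\ne j(i)$, then $|(g_i-v_i)^\top u_j(0)|\le5\bar\tau\|g_i-v_i\|+\negl$.
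\item For $l\le n$, $q\in\{V_l,\Phi_l,B_l\}$, $p\le2$ and every unit $u$,
\[
\|\partial^pq(u)\|\le C^k\|q\|_K\big(\bar\tau+\|u-u_j(0)\|\big)^{l-p}+\negl .
\]
\end{enumerate}

\begin{lemma}[Typicality]\label{lem:typical}
On the events of Lemmas~\ref{lem:flow} and~\ref{lem:init}, except with probability $1/d$, every neuron is $\tau$-typical and all but a fraction $d^{-Ak}$ are $\tau_0$-typical.
\end{lemma}

The reason is that the label noise hides any single small neuron from all the others. The $\tau_0$-typical bulk neurons form the \emph{core}. We work on the events of the last three lemmas, and the rest of the argument is deterministic.

\subsection{The Bulk Removes Low Degrees}
Call neuron $j$ \emph{slow} on $[0,t]$ if $\|u_j-u_j(0)\|\le\tau$ and $|\log(a_j/a_j(0))|\le\rho^4$ throughout. Call winner $i$ \emph{light} if $c_i\le m^{-1/2}$, and \emph{settled} if $\|g_i-v_i\|\le\chi$ and $c_i=|b_i|\pm\chi$. Let $[0,t_*]$ be the largest subinterval of $[0,T]$ on which these invariants hold:
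\begin{enumerate}
\item[(I1)] Every bulk neuron is slow.
\item[(I2)] Every core neuron has $\|u_j-u_j(0)\|\le\rho^4\tau$.
\item[(I3)] Every winner is light, or has $\|g_i-v_i\|\le2\chi$ and $c_i\le2|b_i|$.
\end{enumerate}
They imply $\sum_ja_j<d^{2k}$. \emph{All remaining lemmas concern times in $[0,t_*]$.} Define
\[
G^2=\sum_l\lambda_l\|V_l\|_K^2,\qquad G_\lo^2=\sum_{l<k}\lambda_l\|V_l\|_K^2 .
\]

\begin{lemma}[Linearization of the bulk]\label{lem:bulk}
We have $\|V\|_K\le\poly$, $\int_0^{t_*}G^2\le\poly$ and $\|\sum_{l>n}B_l\|_K=\negl$. For $l\le n$,
\[
\dot B_l=\lambda_lV_l+\xi_l,\qquad\|\xi_l\|_K\le\rho^2\sqrt{\lambda_l}\,G+\negl .
\]
\end{lemma}

By Lemma~\ref{lem:kernel}(c), the bulk absorbs degrees below $k$ in time $T/d$ and has no time to absorb the others. The low-degree force can be strong at times, but its time integral is small. A slow neuron therefore feels only $F_\hi$.

\begin{lemma}[Slow neurons]\label{lem:slow}
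If neuron $j$ is slow on $[0,t]$, then $|\log(a_j(t)/a_j(0))|\le\rho^5$ and
\[
u_j(t)=u_j(0)+s_j\int_0^t\nabla F_\hi(u_j)+e_j(t),\qquad\|e_j(t)\|\le\chi\tau .
\]
If $j$ is in the core, then $\|u_j(t)-u_j(0)\|\le\rho^5\tau$.
\end{lemma}

\subsection{The Winners Find the Teacher}
Once a winner speeds up, time averages no longer suffice. We need the disturbance caused by earlier winners to have died out pointwise.

\begin{lemma}[Quiet periods]\label{lem:quiet}
Suppose each winner is either settled throughout $[t_0,t_1]$ or light throughout $[t_0,t_1]$. Then $G_\lo\le\rho/\sqrt T$ on $[t_0+\poly\,\theta_0,\ t_1]$.
\end{lemma}

The escape times are $\beta T\gg\poly\,\theta_0$ apart, so each winner climbs during a quiet period.

\begin{lemma}[Winners]\label{lem:win}
There are times $T_i=S_i\pm\poly\,\chi T$ such that winner $i$ is slow up to $T_i$ and settled from $T_i+\chi T$ on. At all times, either $c_i\le m^{-2/3}$, or $\|g_i-v_i\|\le\chi$ and $c_i\le\frac32|b_i|$.
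\end{lemma}

\begin{lemma}[No other neuron escapes]\label{lem:stay}
Every bulk neuron satisfies $\|u_j-u_j(0)\|\le\tau/2$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
The three events hold together with probability at least $1-1/Q\ge1-\delta$. The invariants hold at time $0$. Lemmas~\ref{lem:slow}, \ref{lem:win} and~\ref{lem:stay} improve each of them strictly on $[0,t_*]$, so $t_*=T$ by continuity.

All winners are settled on $[2T/3,T]$. This gives (ii) and $\|F_\hi(T)\|_K\le\poly\,\chi$. By Lemmas~\ref{lem:quiet} and~\ref{lem:kernel}(c), $\|V_\lo(T)\|_K\le\rho/\sqrt d$. By Lemma~\ref{lem:bulk}, $\|B_\hi\|_K\le C^k\sqrt\rho$ (see \eqref{eq:Bhi}). Hence $L\le\poly\,\chi^2\le\epsilon$, which is (i). Invariant (I1) gives (iii). Finally, $m$, $M$ and $T/\eta$ are $d^{O(k)}$. \qed

\section{Conclusion}
At a suitable initialization scale, ordinary SGD recovers every separated two-layer teacher. For constant separation its cost is quasi-polynomial, with the best exponent possible for correlational methods up to a constant factor. Lazy training and feature learning cooperate in this process, since the lazy neurons simplify the problem that the others have to solve.

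It remains open whether polynomial width suffices when quasi-polynomial time is allowed, and what the right dependence of the exponent on $\Delta$ is. We also do not know whether SGD without pruning reaches loss $\epsilon$ at a cost polynomial in $1/\epsilon$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
S.~Akiyama, T.~Suzuki (2021). On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. ICML.

P.~Awasthi, A.~Tang, A.~Vijayaraghavan (2021). Efficient algorithms for learning depth-2 neural networks with general ReLU activations. NeurIPS.

W.~Beckner (1992). Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. PNAS 89.

G.~Ben Arous, R.~Gheissari, A.~Jagannath (2021). Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR.

S.~Chen, S.~Narayanan (2023). A faster and simpler algorithm for learning shallow networks. arXiv:2307.12496.

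L.~Chizat (2022). Sparse optimization on measures with over-parameterized gradient descent. Math.\ Programming.

L.~Chizat, F.~Bach (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS.

L.~Chizat, M.~Colombo, R.~Colombo, X.~Fern\'andez-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.

L.~Chizat, E.~Oyallon, F.~Bach (2019). On lazy training in differentiable programming. NeurIPS.

A.~Damian, J.~Lee, M.~Soltanolkotabi (2022). Neural networks can learn representations with gradient descent. COLT.

I.~Diakonikolas, J.~Diakonikolas, P.~Wang, N.~Zarifis (2026). Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

I.~Diakonikolas, D.~Kane, V.~Kontonis, N.~Zarifis (2020). Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT.

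C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, A.~Roth (2015). Preserving statistical validity in adaptive data analysis. STOC.

J.~Frankle, M.~Carbin (2019). The lottery ticket hypothesis. ICLR.

R.~Ge, J.~Lee, T.~Ma (2018). Learning one-hidden-layer neural networks with landscape design. ICLR.

R.~Ge, Y.~Ren, X.~Wang, M.~Zhou (2021). Understanding deflation process in over-parametrized tensor decomposition. NeurIPS.

B.~Ghorbani, S.~Mei, T.~Misiakiewicz, A.~Montanari (2021). Linearized two-layers neural networks in high dimension. Annals of Statistics.

S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, A.~Klivans (2020). Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. ICML.

A.~Halanay (1966). \emph{Differential Equations: Stability, Oscillations, Time Lags}. Academic Press.

A.~Jacot, F.~Gabriel, C.~Hongler (2018). Neural tangent kernel. NeurIPS.

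B.~Li, M.~Li, D.~Wu, T.~Wang (2026). Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.

Y.~Li, T.~Ma, H.~Zhang (2020). Learning over-parametrized two-layer neural networks beyond NTK. COLT.

S.~Mei, A.~Montanari, P.-M.~Nguyen (2018). A mean field view of the landscape of two-layer neural networks. PNAS.

E.~Nichani, Y.~Bai, J.~Lee (2022). Identifying good directions to escape the NTK regime and efficiently learn low-degree plus sparse polynomials. NeurIPS.

K.~Oko, Y.~Song, T.~Suzuki, D.~Wu (2024). Learning sum of diverse features. COLT.

Y.~Ren, E.~Nichani, D.~Wu, J.~Lee (2025). Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.

I.~Safran, O.~Shamir (2018). Spurious local minima are common in two-layer ReLU neural networks. ICML.

B.~\c{S}im\c{s}ek, A.~Bendjeddou, D.~Hsu (2025). Learning Gaussian multi-index models with gradient flow. AISTATS.

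W.~Xu, S.~Du (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. COLT.

G.~Yehudai, O.~Shamir (2019). On the power and limitations of random features for understanding neural networks. NeurIPS.

Z.~Zheng (2026). Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

M.~Zhou, R.~Ge, C.~Jin (2021). A local convergence theory for mildly over-parameterized two-layer neural network. COLT; arXiv:2102.02410.

J.~P.~Zimmermann, A.~Balakin, M.~Grillo, G.~Loho (2026). Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
\par}

\appendix
\section{Kernel and Probabilistic Estimates}
Write $K=\bar K+\widetilde K$, where $\bar K(z)=\sum_{l\le n}\alpha_lz^l$. The size of $\alpha_l$ gives
\begin{equation}\label{eq:tail}
|\widetilde K(z)|+|\widetilde K'(z)|+\sqrt{1-z^2}\,|\widetilde K''(z)|\le C|z|^{n-2}.
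\end{equation}
A coordinate $z$ of a uniform unit vector in $\R^d$ satisfies $\E z^{2p}\le(2p-1)!!/d^p$ and $\Pr(|z|>x)\le2e^{-dx^2/2}$.

\subsection{Proof of Lemma~\ref{lem:kernel}}
Laplace's formula states that $P_l(z)=\E(z+\mathrm i\sqrt{1-z^2}\,\omega)^l$, where $\omega$ is a coordinate of a uniform unit vector in $\R^{d-1}$. Expanding it, for $l\le n$ and complex $z$ with $\tau_0/2\le|z|\le2$,
\[
\Big|\frac{P_l(z)}{z^l}-1\Big|\le\sum_{p\ge1}\frac1{p!}\Big(\frac{l^2|1-z^2|}{2(d-1)|z|^2}\Big)^p\le10^{-3},
\]
because $d\tau_0^2\ge2Ak^2$. By Cauchy's estimate, $P_l^{(p)}(z)/(z^l)^{(p)}=1\pm0.1$ for $k/4\le l\le n$, $p\le2$ and $\tau_0\le|z|\le1$. The maximum principle covers $|z|<\tau_0$. This proves (a).

Each monomial $z^l$ is a convex combination of Gegenbauer polynomials of the same parity. For $l\le n$, the weight of $P_l$ in it is $\prod_{p<l}\frac{d-2+p}{d-2+2p}\ge\frac12$. Thus $\kappa_l\ge1/\poly$ for $l\le n$, and $\bar K_\hi$ is a nonnegative combination of $P_k,\dots,P_n$, with total weight at most $1$ and weight at least $1/\poly$ on $P_k$. Now $H=\bar K_\hi+\widetilde K-\widetilde K_\lo$. The Gegenbauer coefficients of $\widetilde K_\lo$ are at most $N_k\E|z|^n=\negl$. So (b) follows from the estimate for $P_l^{(p)}$, from \eqref{eq:tail}, and from the nonnegativity of the $\alpha_l$.

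For (c), we have $N_l\asymp d^l/l!$ and $e^{-k}k^l\le l!\le k^l$ when $l\le k$. This gives the first lower bound on $\lambda_l$. The other two follow by substituting $\sigma^2$, since $l<k$ means $l\le k-2$. For $l\ge k$, use $N_l\ge N_k$ and $\kappa_l\,l(l+d-2)/(d-1)=\kappa_lP_l'(1)\le K'(1)\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}
One step adds to $w_j$ the vector
\begin{equation}\label{eq:step}
\eta s_j\|w_j\|\cdot\frac1M\sum_{(x,y)}(y-f(x))\,\varphi'(u_j^\top x)(I+u_ju_j^\top)x .
\end{equation}
Given the past, the summands are independent with mean $\D V(u_j)$. Their coordinates have sub-exponential norm $d^{O(k)}$ while $\sum_ja_j\le d^{2k}$. By Bernstein's concentration inequality and a union bound over steps, neurons and coordinates, all averages are within $d^{O(k)}\sqrt{\log m/M}=\negl$ of their means, with probability at least $1-1/m$.

During one step, each $u_j$ and $\log a_j$ changes by at most $\eta d^{O(k)}$. The field $\D_uK(u^\top u')$ is $O(1)$-Lipschitz in both arguments, because $K''(z)$ appears in its derivatives only with a factor $1-z^2$. So $\D V(u_j)$ changes by $\negl$ during a step. \qed

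\subsection{Proof of Lemma~\ref{lem:init}}
(a) The first two claims follow from the $\chi^2$ and spherical tail bounds and a union bound. The random signs give $\E\,\E_xf(x)^2\le C\sigma^4/m$, and Markov's inequality gives the third. Polynomials of degree at most $n+1$ on the sphere form a space of dimension $D\le d^{n+1}$. The squares of an orthonormal basis sum to $D$ at every point. Hence the empirical Gram matrix has expected squared Frobenius distance at most $D^2/m$ from the identity, which gives the last claim.

(b) The projection on a plane has norm above $x$ with probability $(1-x^2)^{(d-2)/2}$. So the first claim fails with probability at most $r^2m^{-1/k}\le r^2/d$. Given that claim, $\min\{z_{ij},z_{i'j}\}\le(1+1/k)\tau\cos(\Delta/2)<(1-\gamma)\tau$.

(c) On $[\tau/2,2\tau]$, the density of $z_{ij}$ is $p(z)\asymp\sqrt d\,e^{-dz^2/2}$ and its tail is of order $p(z)/(dz)$. Define $z_*$ by $m\Pr(z_{ij}\ge z_*)=Q^2$. Then $(1-1/k)\tau\le z_*\le\tau$, and $mp(z)\le\poly/\tau$ for $z\ge z_*$. Except with probability $re^{-Q}$, each $i$ has at least two neurons of sign $\sgn b_i$ with $z_{ij}\ge z_*$. So $S_i$ is within a factor $\poly$ of $\tau^{2-k}$. Fix $C_T$ so that $S_i\le T/2$.

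On $I=[z_*,(1+1/k)\tau]$ we have $|\Psi'|\ge T/(\poly\,\tau)$. Different neurons are independent. Hence the expected number of $(i,j,i',j')$ with $j\ne j'$, $z_{ij},z_{i'j'}\in I$ and
\[
\big|\Psi(z_{ij})/|b_i|-\Psi(z_{i'j'})/|b_{i'}|\big|\le\beta T
\]
is at most $\poly\,\beta$. Choose $\beta=1/\poly$ so that this is at most $Q^{-2}$ and $\beta T\le S_i$. If there is no such quadruple, the winners are separated from each other and from their runners-up. Monotonicity of $\Psi$ covers the other candidates. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}
\paragraph{Step 1: a fixed polynomial} Let $q$ be a fixed harmonic of degree $l\le n$, let $u^0$ be uniform, and let $\bar\tau\in\{\tau_0,\tau\}$. Partial derivatives of $q$ are harmonics, and $\E\|\partial q\|^2=l(2l+d-2)\|q\|_2^2$. Iterating this and using $\|q\|_2^2\le\|q\|_K^2/N_l$ gives, for $p\le l$,
\[
\big(\E\|\partial^pq\|_F^2\big)^{1/2}\le C^k\frac{l!}{(l-p)!}\Big(\frac nd\Big)^{(l-p)/2}\|q\|_K .
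\]
A harmonic $Y$ of degree $l'$ satisfies $\|Y\|_{L^s}\le(s-1)^{l'/2}\|Y\|_2$ for $s\ge2$ (Beckner, 1992). By Minkowski's inequality this extends to vector-valued $Y$. Take $s=10d\bar\tau^2/n$ and apply Markov's inequality at $e^n$ times the $L^s$ norm. Except with probability $(n+1)e^{-10d\bar\tau^2}$,
\[
\|\partial^pq(u^0)\|_F\le C^k\frac{l!}{(l-p)!}\,\bar\tau^{\,l-p}\|q\|_K\qquad\text{for all }p\le l .
\]
Taylor expansion around $u^0$ then gives the bound in (T2). For a fixed vector, the bound in (T1) fails with probability at most $e^{-10d\bar\tau^2}$.

\paragraph{Step 2: removing the dependence} The argument is in the spirit of the link between privacy and adaptive data analysis (Dwork et al., 2015). Call the sequence of pairs $(x,\,y-f(x))$ the \emph{transcript}. By \eqref{eq:step}, the path of each neuron is a function of its own initialization and the transcript.

Let $\mathbb P$ be the true law of the initialization and the transcript. Let $\mathbb P_j$ be their law when neuron $j$ is left out of $f$ in forming the transcript, but is still updated. Under $\mathbb P_j$, the vector $u_j(0)$ is independent of the paths of all other neurons.

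Remove the contribution of neuron $j$ from $V,\Phi,B$. On the event of Lemma~\ref{lem:init}, neuron $j$ wins for at most one $i$. So the winners other than $j$ form one of $r+1$ lists that are determined by the other neurons. Take a union bound over these lists, the two orientations of each $v_i$ in (T1), the degrees and the steps. By Step 1, the $\mathbb P_j$-probability that one of the bounds fails at a step time is at most $d^{3n}e^{-10d\bar\tau^2}$.

Stop both processes at the first step with $a_j>m^{-1/2}$. Before then, the two conditional laws of each $y-f(x)$ are Gaussians of variance $1$ whose means differ by at most $m^{-1/2}|u_j^\top x|$. The likelihood ratio $\Lambda$ of the stopped processes therefore satisfies
\[
\E_j\Lambda^2\le\big(\E_{z\sim N(0,1)}e^{z^2/m}\big)^{MT/\eta}\le2,
\]
since $MT/\eta\le d^{3n}\ll m$. By Cauchy--Schwarz, the $\mathbb P$-probability of a failure up to the stopping time is at most $(2d^{3n}e^{-10d\bar\tau^2})^{1/2}$. This is at most $m^{-9}$ for $\bar\tau=\tau$ and at most $d^{-9Ak}$ for $\bar\tau=\tau_0$. Use a union bound over $j$ in the first case and Markov's inequality in the second.

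Restoring neuron $j$ changes each polynomial by $\negl$, because $a_j\le m^{-1/2}$. So does passing from a step time to an intermediate time, by Lemma~\ref{lem:flow}. \qed

\section{Analysis of the Bulk}
\subsection{Proof of Lemma~\ref{lem:bulk}}
By (I1) and Lemma~\ref{lem:init}, bulk neurons satisfy $a_j=(1\pm3\rho^4)\sigma^2/m$ and $|u_j^\top u_{j'}|\le5\tau$ for $j\ne j'$. The kernel $\widetilde K$ has nonnegative Gegenbauer coefficients, and they agree with those of $K$ above degree $n$. Hence
\[
\Big\|\sum_{l>n}B_l\Big\|_K^2\le\sum_{j,j'\in\text{bulk}}a_ja_{j'}|\widetilde K(u_j^\top u_{j'})|\le C\sigma^4\big(m^{-1}+(5\tau)^{n-2}\big)=\negl .
\]
We next show that for every $q$ in the kernel space,
\begin{equation}\label{eq:form}
\sum_{j\in\text{bulk}}a_j\|\D q(u_j)\|^2=(1\pm\rho^2)\sum_l\lambda_l\|q_l\|_K^2+\negl\cdot\|q\|_K^2 .
\end{equation}
Since $K=\bar K+\widetilde K$, we can write $q=\bar q+\tilde q$ with $\|\bar q\|_{\bar K},\|\tilde q\|_{\widetilde K}\le\|q\|_K$. By \eqref{eq:tail}, the Gram blocks $\D_u\D_{u'}\widetilde K(u^\top u')$ have norm at most $C|u^\top u'|^{n-2}$. By the Schur test, the mean square of $\D\tilde q$ is $\negl\cdot\|q\|_K^2$, both over the bulk and over the sphere.

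Each coordinate $Y$ of $\D\bar q$ is a polynomial of degree at most $n+1$, so $\E\|\partial^pY\|_F^2\le(3nd)^p\|Y\|_2^2$. Taylor's formula, (I2) and Lemma~\ref{lem:init}(a) give
\[
\Big(\frac1m\sum_{j\in\text{core}}\big(Y(u_j)-Y(u_j(0))\big)^2\Big)^{1/2}\le2\sum_{p\ge1}\frac{(\rho^4\tau\sqrt{3nd})^p}{p!}\|Y\|_2\le\rho^3\|Y\|_2,
\]
because $\tau\sqrt{nd}\le\poly$. Neurons outside the core form a fraction at most $2d^{-Ak}$, and $Y^2\le d^{n+1}\|Y\|_2^2$ everywhere. So $\frac1m\sum_{\text{bulk}}Y(u_j)^2=(1\pm3\rho^3)\|Y\|_2^2$. Summing over coordinates proves \eqref{eq:form}.

By Lemma~\ref{lem:flow} and \eqref{eq:form}, $\dot L=-\sum_ja_j\|\D V(u_j)\|^2+\negl\le-G^2/2+\negl$. Since $L(0)\le\poly$, this gives the first two claims. For a harmonic $q$ of degree $l\le n$ with $\|q\|_K=1$,
\[
\langle\dot B,q\rangle_K=\frac d{dt}\sum_{\text{bulk}}s_ja_jq(u_j)=\sum_{\text{bulk}}a_j\,\D q(u_j)^\top\D V(u_j)+\negl .
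\]
If symmetric forms satisfy $|\mathcal E(q,q)|\le\mathcal M(q,q)$ for all $q$, then $\mathcal E(q,q')^2\le\mathcal M(q,q)\mathcal M(q',q')$. Applying this to the error in \eqref{eq:form}, the last sum equals $\lambda_l\langle V_l,q\rangle_K\pm\rho^2\sqrt{\lambda_l}\,G+\negl$. \qed

\subsection{Proof of Lemma~\ref{lem:slow}}
We first record consequences of Lemma~\ref{lem:bulk}. We have $\int G\le\poly\sqrt T$, $\|B(0)\|_K=\negl$ and $\|B\|_K=\|F-V\|_K\le\poly$. With Lemma~\ref{lem:kernel}(c),
\begin{equation}\label{eq:Bhi}
\|\dot B_l\|_K\le2\sqrt{\lambda_l}\,G+\negl\quad\text{and}\quad\|B_l\|_K\le C^k\sqrt\rho\qquad(k\le l\le n).
\end{equation}
For $l<k$ we have $\lambda_l\Phi_l=B_l(t)-B_l(0)-\int_0^t\xi_l$ and $\lambda_l\ge d/T$, so
\begin{equation}\label{eq:Phi}
\sqrt{\lambda_l}\,\|\Phi_l\|_K\le\poly\,\rho^2\sqrt T .
\end{equation}

Let $j$ be $\bar\tau$-typical with mass at most $m^{-1/2}$ so far. Put $\varrho=\bar\tau+\|u_j-u_j(0)\|\in[\tau_0,3]$. For $l<k$, Lemma~\ref{lem:kernel}(c) and $\varrho\ge\tau_1$ give
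\begin{equation}\label{eq:low}
\lambda_l^{-1/2}\varrho^{\max\{l-1,0\}}\le C^k\sigma^{-1}(\varrho/\tau_1)^{k-1}=C^k\sqrt{T/\rho}\ \varrho^{k-1}.
\end{equation}
Therefore
\begin{equation}\label{eq:force}
\begin{gathered}
\|\D V_\lo(u_j)\|\le C^k\sqrt{T/\rho}\ G_\lo\,\varrho^{k-1}+\negl,\\
\|\D B_\hi(u_j)\|\le C^k\sqrt\rho\,\varrho^{k-1},\qquad\|\D F_\hi(u_j)\|\le C^k\varrho^{k-1}.
\end{gathered}
\end{equation}
The first bound uses (T2) and \eqref{eq:low}. The second uses (T2) and \eqref{eq:Bhi}. The third uses (T1) and Lemma~\ref{lem:kernel}(b); if $j$ is a winner, its own term is $\negl$.

For a slow neuron take $\bar\tau=\tau$, so that $\varrho\le2\tau$. Since $T\tau^{k-1}\le\poly\,\tau$,
\begin{equation}\label{eq:length}
\int_0^t\|\D V(u_j)\|\le C^k\rho^{-1/2}\tau\le\rho^6 .
\end{equation}
This proves the claim on $a_j$. For a core neuron take $\bar\tau=\tau_0$, so that $\varrho\le2\tau_0$ by (I2). The integral is then at most $C^k\rho^{-1/2}A^{-10(k-1)}\tau\le\rho^6\tau$, which proves the last claim.

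It remains to bound $e_j=s_j\int(\nabla V_\lo-\nabla B_\hi)(u_j)+\negl$. The term with $B_\hi$ is at most $C^k\sqrt\rho\,\tau$. By (T2), \eqref{eq:Phi} and \eqref{eq:low},
\[
\|\partial\Phi_\lo(u_j)\|+\tau\|\partial^2\Phi_\lo(u_j)\|\le C^k\rho^{3/2}\tau .
\]
Integration by parts in time gives
\[
\int_0^t\nabla V_\lo(u_j)=\nabla\Phi_\lo(t,u_j(t))-\int_0^t\partial_u(\nabla\Phi_\lo)(u_j)\,\dot u_j ,
\]
where $\nabla\Phi_\lo(u)=(I-uu^\top)\partial\Phi_\lo(u)$. By \eqref{eq:length}, the right side has norm at most $C^k\rho\tau$. So $\|e_j\|\le\chi\tau$. \qed

\section{Analysis of the Winners}
\subsection{Equations Near a Teacher Neuron}
For $l<k$, let $\pi_l$ be the exponential distribution of rate $\lambda_l$ conditioned on $[0,\theta_0]$. Put
\[
U_l(t)=\int\big(F_l(t)-F_l(t-\theta)\big)\,d\pi_l(\theta),\qquad E_l(t)=-\int_0^te^{-\lambda_l(t-t')}\xi_l(t')\,dt' .
\]
Solve $\dot B_l=\lambda_l(F_l-B_l)+\xi_l$ and use $\lambda_l\theta_0\ge\sqrt d$. For $t\ge\theta_0$ this gives $V_l=U_l+E_l+\negl$, and so
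\begin{equation}\label{eq:memory}
V=F_\hi+\sum_{l<k}U_l+R+\negl,\qquad R=\sum_{l<k}E_l-\sum_{k\le l\le n}B_l .
\end{equation}
By Cauchy--Schwarz and Lemma~\ref{lem:bulk}, $\|E_l\|_K\le\poly\,\rho^2$. With \eqref{eq:Bhi}, $\|R\|_K\le\chi^4$. By (I3) and Lemma~\ref{lem:flow}, $\|\dot F\|_K\le\poly$, so $\|U_l\|_K\le\poly/d$ for $l<k/4$.

Fix $i$ and a time $t\ge\theta_0$ at which $\|g_i-v_i\|\le2\chi$. Drop the index $i$ and write $b=|b_i|$, $c_\theta=c(t-\theta)$, $g_\theta=g(t-\theta)$ and $\Pi_g=I-gg^\top$. Let $\sum'$ run over $k/4\le l<k$. Lemma~\ref{lem:flow} and \eqref{eq:memory} give
\begin{align}
\tfrac14\tfrac d{dt}\log c&=bH(v^\top g)-cH(1)-{\sum}'\kappa_l\int\big(c-c_\theta P_l(g_\theta^\top g)\big)\,d\pi_l+Z_1,\label{eq:c}\\
\dot g&=bH'(v^\top g)\,\Pi_gv+{\sum}'\kappa_l\int c_\theta P_l'(g_\theta^\top g)\,\Pi_gg_\theta\,d\pi_l+Z_2 .\label{eq:g}
\end{align}
Up to a sign and $\negl$, the remainders $Z_1$ and $Z_2$ are the value and gradient at $g$ of the sum of three groups of terms:
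\begin{enumerate}[(Z1)]
\item the terms of the other teacher neurons and winners in $F_\hi+\sum'U_l$;
\item the $U_l$ with $l<k/4$;
\item $R$.
\end{enumerate}
By (I3), each atom in (Z1) has mass $\negl$ or has correlation at most $1-\Delta^2/5$ with $\pm g$. Since $\poly\,(1-\Delta^2/5)^{k/4-2}\le\chi^4$, Lemma~\ref{lem:kernel} gives $|Z_1|+\|Z_2\|\le\chi^3$.

Put $\bar\kappa=\sum'\kappa_l$ and $\hat\kappa=\sum'\kappa_lP_l'(1)$. Then $H(1),H'(1)\ge1/\poly$, and both $H(1)+\bar\kappa$ and $H'(1)+\hat\kappa$ are at most $1$. We will use a form of the inequality of Halanay (1966).

\begin{lemma}\label{lem:halanay}
Let $X_1,X_2,\dots$ be finitely many Lipschitz functions from $[t_0-2\theta_0,t_1]$ to $[0,\poly]$, and let $\bar X(t)=\max_p\sup_{[t-2\theta_0,t]}X_p$. Suppose that almost everywhere on $[t_0,t_1]$,
\[
\dot X_p\le\omega_p(t)\big(-X_p+(1-\vartheta)\bar X+\varepsilon\big),\qquad\text{where }\omega_p(t),\vartheta\ge1/\poly .
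\]
Then $X_p\le\poly\,\varepsilon+\negl$ on $[t_0+\poly\,\theta_0,t_1]$.
\end{lemma}
\begin{proof}
Suppose all $X_p\le Y$ from time $t'-2\theta_0$ on, where $t'\ge t_0$. Gr\"onwall's inequality gives $X_p\le(1-\vartheta)Y+\varepsilon+\poly\,e^{-\theta_0/\poly}$ from time $t'+\theta_0$ on. The last term is $\negl$. Iterate $\lceil n\log d/\vartheta\rceil$ times.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:quiet}}
We prove the following self-improving bound for $t'\ge t_0$:
\begin{equation}\label{eq:improve}
G\le\Gamma\text{ on }[t',t_1]\quad\Longrightarrow\quad G_\lo\le\poly\,\rho^2\Gamma+\negl\text{ on }[t'+\poly\,\theta_0,t_1].
\end{equation}
This implies the lemma. Indeed $G\le G_\lo+C^k\sqrt{\rho/T}$ by Lemma~\ref{lem:kernel}(c), so each application replaces $\Gamma$ by $\max\{\Gamma/2,T^{-1/2}\}$. Start from $\Gamma=\poly\,\sigma$. After $O(k\log d)$ applications $\Gamma=T^{-1/2}$, and one more gives the claim.

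\paragraph{Step 1: increments of $R$} Fix $h\in[0,\theta_0]$ and write $\delta_hY(t)=Y(t)-Y(t-h)$. From time $t'+\theta_0$ on, up to $\negl$,
\begin{equation}\label{eq:E}
\|E_l\|_K\le\rho^2\Gamma/\sqrt{\lambda_l},\qquad\|\dot E_l\|_K\le2\rho^2\Gamma\sqrt{\lambda_l}.
\end{equation}
From time $t'+2\theta_0$ on, the geometric mean of these bounds gives $\|\delta_hE_l\|_K\le2\rho^2\Gamma\sqrt h+\negl$. For $k\le l\le n$, the same bound holds for $\delta_hB_l$, by \eqref{eq:Bhi} and $\lambda_l\theta_0\le\rho^4$. Thus
\[
\|\delta_hR\|_K\le\varepsilon_h:=\poly\,\rho^2\Gamma\sqrt h+\negl .
\]

\paragraph{Step 2: increments of the winners} Light winners contribute $\negl$. Consider the functions $|\delta_h\log c_i|$ and $\|\delta_hg_i\|$ for the settled winners, and define $\bar X$ from them as in Lemma~\ref{lem:halanay}. For $t\ge t'+4\theta_0$, subtract \eqref{eq:c} and \eqref{eq:g} at time $t-h$ from the same equations at time $t$.

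The explicit terms are $C^1$ functions of $(\log c,g,\log c_\theta,g_\theta)$. On the settled region, their differentials are within $\poly\,\chi$ of those at $c=c_\theta=b$, $g=g_\theta=v$. Here we use that $H''(z)$ appears only with a factor $1-z^2$. Therefore
\begin{align*}
\tfrac1{4b}\tfrac d{dt}\delta_h\log c&=-(H(1)+\bar\kappa)\,\delta_h\log c+{\sum}'\kappa_l\int\delta_h\log c_\theta\,d\pi_l+O(\poly\,\chi\bar X)+\delta_hZ_1/b,\\
\tfrac1b\tfrac d{dt}\delta_hg&=-(H'(1)+\hat\kappa)\,\delta_hg+{\sum}'\kappa_lP_l'(1)\int\delta_hg_\theta\,d\pi_l+O(\poly\,\chi\bar X)+\delta_hZ_2/b .
\end{align*}
We claim that $\delta_hZ_1$ and $\delta_hZ_2$ have size at most $\poly\,(\chi\bar X+\varepsilon_h)$.
\begin{itemize}
\item The terms (Z1) are $\chi$-Lipschitz in the states of the winners, by Lemma~\ref{lem:kernel}.
\item For (Z3), $\D R$ is $\chi$-Lipschitz and $\|\delta_hR\|_K\le\varepsilon_h$.
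\item For (Z2), $\D U_l$ is $\chi$-Lipschitz and $\|\delta_hU_l\|_K\le\lambda_l^{-1}\sup_{[t-\theta_0,t]}\|\delta_h\dot F_l\|_K$. By Lemma~\ref{lem:flow} and \eqref{eq:memory}, $\dot F_l$ is, up to $\negl$, a $\poly$-Lipschitz function of $R$ and of the winners' paths over the preceding time $\theta_0$. Since $\lambda_l\ge d$, we get $\|\delta_hU_l\|_K\le\poly\,(\bar X+\varepsilon_h)/d$.
\end{itemize}
Since $H(1),H'(1)\ge1/\poly\gg\poly\,\chi$, Lemma~\ref{lem:halanay} applies. It gives $\|\delta_hF\|_K\le\poly\,\varepsilon_h$ from time $t'+\poly\,\theta_0$ on, for every $h\in[0,\theta_0]$.

\paragraph{Step 3: conclusion} As $\int\sqrt\theta\,d\pi_l\le\lambda_l^{-1/2}$, we obtain $\sqrt{\lambda_l}\,\|U_l\|_K\le\poly\,\rho^2\Gamma+\negl$ for all $l<k$. Together with \eqref{eq:E}, this proves \eqref{eq:improve}. \qed

\subsection{The Search Phase}
Write $F_\hi=\sum_iF^i$, where $F^i=b_iH(v_i^\top\cdot)-\sgn(b_i)c_iH(g_i^\top\cdot)$. Let $j$ be a candidate for $i$. Since $H$ is even, we may assume $v_i^\top u_j(0)>0$. Put $z=v_i^\top u_j$ and $u_j^\perp=u_j-zv_i$. Say that $j$ is \emph{in its tube} if $z\ge\tau/2$ and $u_j^\perp$ is within distance $\gamma z$ of the segment from $0$ to $u_j^\perp(0)$. This implies $\|u_j-u_j(0)\|\le4z$.

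Let $i'\ne i$, and let $\phi\in[\Delta,\pi/2]$ be the angle between $v_i$ and $\pm v_{i'}$. By Lemma~\ref{lem:init}(b), the projection of $u_j^\perp(0)$ on their span has norm at most $2\sqrt\gamma\,\tau=\Delta\tau/50$. So in the tube,
\[
|v_{i'}^\top u_j|\le z\cos\phi+\tfrac{\Delta\tau}{50}\sin\phi+\gamma z\le(1-\Delta^2/4)z .
\]
Suppose $a_j\le m^{-1/2}$ so far. If winner $i'$ is not light, (T1) and (I3) give $|g_{i'}^\top u_j|\le(1-\Delta^2/5)z$. By Lemma~\ref{lem:kernel}(b),
\begin{equation}\label{eq:cross}
\sum_{i'\ne i}\|\D F^{i'}(u_j)\|\le\chi^3z^{k-1}\qquad\text{in the tube.}
\end{equation}

\begin{lemma}\label{lem:search}
Let $j$ be a candidate for $i$. As long as winner $i$ has been light and $z$ has stayed in $[0.6\tau,1.5\tau]$, neuron $j$ is slow and $\|u_j^\perp-u_j^\perp(0)\|\le\poly\,\chi\tau$. Moreover $z=\tilde z\pm\chi\tau$, where $\tilde z$ is monotone, $\tilde z(0)=z_{ij}$, and
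\[
\Psi(\tilde z(t))=\Psi(z_{ij})-s_jb_it\,(1\pm\poly\,\chi).
\]
\end{lemma}
\begin{proof}
Let $\tilde u=u_j-e_j$ and $\tilde z=v_i^\top\tilde u$. While $j$ is slow and in its tube, Lemma~\ref{lem:slow} and \eqref{eq:cross} give
\[
\dot{\tilde u}=s_jb_iH'(z)(v_i-zu_j)+O(\chi^3z^{k-1}).
\]
Here $|H''|/H'\le\poly/\tau$, so $\dot{\tilde z}=s_jb_i(1-\tilde z^2)H'(\tilde z)(1\pm\poly\,\chi)$. Since $z\le\chi$, the component of $\dot{\tilde u}$ orthogonal to $v_i$ has norm at most $\poly\,\chi|\dot{\tilde z}|$. Integrating gives the stated bounds. With the mass bound in Lemma~\ref{lem:slow}, they keep $j$ strictly inside the slow region and the tube, so they persist.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:win}}
\paragraph{Escape} Let $T_i$ be the first time at which $v_i^\top g_i=1.5\tau$. By Lemma~\ref{lem:search}, winner $i$ is slow until then and $T_i=S_i\pm\poly\,\chi T$. If this level is not reached by $t_*$, then $t_*\le S_i+\poly\,\chi T$, and we put $T_i=\max\{t_*,S_i\}$.

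We treat the winners in increasing order of $S_i$. By induction and Lemma~\ref{lem:init}(c), on $[S_i-\beta T/2,S_i+\beta T/2]$ all earlier winners are settled and all later ones are light. By Lemma~\ref{lem:quiet}, $G_\lo\le\rho/\sqrt T$ on $[T_i,T_i+\chi T]$ for as long as winner $i$ remains light. We now drop the index $i$ from $g,c,v$ and put $b=|b_i|$, $z=v^\top g$.

\paragraph{Flight} Consider the maximal interval starting at $T_i$, of length at most $\chi T$, on which the winner is light, is in its tube, and has $\|g-v\|\ge\chi$. There $1-z^2\ge\chi^2/2$. By \eqref{eq:force} with $\varrho\le6z$, and by \eqref{eq:cross},
\[
\D V(g)=b_i\,\D[H(v^\top\cdot)](g)+O(\chi^3z^{k-1}).
\]
Using Lemmas~\ref{lem:flow} and~\ref{lem:kernel}(b), we get
\[
\dot z\ge\tfrac12b(1-z^2)H'(z),\qquad\dot g^\perp=-bzH'(z)g^\perp+O(\chi^3z^{k-1}),\qquad\big|\tfrac d{dt}\log c\big|\le5bH'(z).
\]
Change the variable from $t$ to $z$. This has three consequences.
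\begin{itemize}
\item The main term only shrinks $g^\perp$, and the accumulated error is at most $\poly\,\chi z$. So the winner stays strictly inside its tube.
\item $\log c$ changes by at most $10\int dz/(1-z^2)\le Ck$. So $m^{-2}\le c\le m^{-2/3}$.
\item The elapsed time is at most $\poly\int_{1.5\tau}z^{1-k}(1-z^2)^{-1}dz\le\poly\,(2/3)^kT\le\chi T/2$.
\end{itemize}
Unless $t_*$ comes first, the interval therefore ends at a time $T_i'\le T_i+\chi T/2$ with $\|g-v\|=\chi$.

\paragraph{Capture} Note that $T_i'\ge\theta_0$, so \eqref{eq:c} and \eqref{eq:g} apply. Suppose $\|g-v\|$ later reaches a level in $(\chi,2\chi)$, and consider the first time it does. In \eqref{eq:g}, the terms with $t-\theta<T_i'$ are $\negl$. The others satisfy
\[
P_l'(g_\theta^\top g)>0,\qquad v^\top\Pi_gg_\theta=v^\top g_\theta-(g^\top g_\theta)\,v^\top g\ge0 .
\]
Hence $\dot z\ge\chi^2/\poly-2\chi^3>0$, a contradiction. So $\|g-v\|\le\chi$ from $T_i'$ on.

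\paragraph{Growth} Equation \eqref{eq:c} now becomes
\[
\frac{\dot c}{4c}=(b-c)H(1)-{\sum}'\kappa_l\int(c-c_\theta)\,d\pi_l\pm\poly\,\chi^2 .
\]
The right side would be negative at a first time with $c=3b/2$, so $c<3b/2$. It is at least $bH(1)/2$ whenever $c\le bH(1)/4$. Thus $c$ passes $bH(1)/4$ within time $\poly\cdot\log m$ and stays above that value. Lemma~\ref{lem:halanay}, applied to $|c-b|$, gives $|c-b|\le\poly\,\chi^2\le\chi$ after a further time $\poly\,\theta_0$. Growth takes less than $\chi T/2$ in total, so the winner is settled from $T_i+\chi T$ on. \qed

\subsection{Proof of Lemma~\ref{lem:stay}}
Let $j$ be in the bulk and put $x_i=\max\{|v_i^\top u_j|,\tau/2\}$. By (T1), (I1) and (I3), a winner that is not light has $|(g_i-v_i)^\top u_j|\le13\chi\tau$. Lemma~\ref{lem:kernel}(b) gives
\begin{equation}\label{eq:Fi}
\|\nabla F^i(u_j)\|\le\poly\,x_i^{k-1}\ \text{ always},\qquad\|\nabla F^i(u_j)\|\le\poly\,\chi x_i^{k-1}\ \text{ if winner $i$ is settled}.
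\end{equation}

\paragraph{Case 1: $j$ is not a candidate} While $\|u_j-u_j(0)\|\le\gamma\tau/2$, all $x_i\le(1-\gamma/2)\tau$. By Lemma~\ref{lem:slow} and \eqref{eq:Fi}, the displacement is then at most $\poly\,e^{-\gamma k/2}\tau+\chi\tau<\gamma\tau/2$. So it never reaches $\gamma\tau/2$.

\paragraph{Case 2: $j$ is a candidate for $i$} We claim that on $[0,T_i]$,
\begin{equation}\label{eq:runner}
z\ge0.9\tau\quad\text{and}\quad z^{k-1}\le\poly\,\tau^{k-1},\quad\text{so that }z\le1.1\tau .
\end{equation}
Use Lemma~\ref{lem:search} and the bounds on $\Psi$. If $s_jb_i>0$, then $\tilde z$ increases, and Lemma~\ref{lem:init}(c) gives $\Psi(\tilde z)\ge|b_i|(\beta-\poly\,\chi)T\ge T/\poly$. If $s_jb_i<0$, then $\tilde z$ decreases, and $\Psi(\tilde z)\le\poly\,(1-\gamma)^{-k}T$. In both cases \eqref{eq:runner} follows, and $z$ never leaves the range of Lemma~\ref{lem:search}.

After $T_i$, while $\|u_j-u_j(T_i)\|\le\gamma\tau/k$, the neuron is in its tube and $z^{k-1}\le\poly\,\tau^{k-1}$. By \eqref{eq:cross}, \eqref{eq:Fi} and Lemma~\ref{lem:win}, $\|\nabla F_\hi(u_j)\|$ is at most $\poly\,\tau^{k-1}$ on $[T_i,T_i+\chi T]$ and at most $\poly\,\chi\tau^{k-1}$ afterwards. By Lemma~\ref{lem:slow}, the further displacement is at most $\poly\,\chi\tau<\gamma\tau/k$. So this bound persists, and the total displacement is below $\tau/2$. \qed

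\section{Proof of the Lower Bound (Theorem~\ref{thm:lower})}
We restrict the parity teacher of Goel et al.\ (2020) to a linear code, and hide it in a random subspace as in Diakonikolas et al.\ (2020). Norms and inner products of functions are Gaussian in this section.

\paragraph{The teacher} Let $r=2^q$, $p=16q$ and $\ell=\lfloor q/20\rfloor$. By Hoeffding's inequality and a union bound, there are $h_1,\dots,h_p\in\mathbb F_2^q$ with $|\sum_i(-1)^{h_i\cdot y}|\le p/2$ for all $y\ne0$. The unit vectors
\[
v_y=p^{-1/2}\big((-1)^{h_i\cdot y}\big)_{i\le p},\qquad y\in\mathbb F_2^q,
\]
have $|v_y^\top v_{y'}|\le1/2$ for $y\ne y'$, so their angles are at least $\pi/3>1$.

Since $\sum_{i\le\ell}\binom pi<2^q$, some $h\in\mathbb F_2^q$ is not a sum of at most $\ell$ of the $h_i$. Put $b_y=(-1)^{h\cdot y}$. By orthogonality of characters, $\mathcal T_l=\sum_yb_yv_y^{\otimes l}$ vanishes for all $l\le\ell$. For a uniformly random $U\in\R^{d\times p}$ with orthonormal columns, let $f_U(x)=\sum_yb_y\varphi((Uv_y)^\top x)$. Then
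\[
\langle f_U,f_{U'}\rangle=\sum_{l>\ell}\alpha_l\big\langle\mathcal T_l,(U^\top U')^{\otimes l}\mathcal T_l\big\rangle .
\]
In particular $r^2\ge\|f_U\|^2\ge\alpha_{2q}(r-r^22^{-2q})\ge3$ for large $r$, and $|\langle f_U,f_{U'}\rangle|\le r^2\|U^\top U'\|_F^\ell$.

\paragraph{The queries} For independent $U,U'$ we have $\E\|U^\top U'\|_F^{2\ell}\le(2p^2\ell/d)^\ell\le d^{-\ell/2}$. The operator norm of $\E[f_U\otimes f_U]$ is at most its Hilbert--Schmidt norm. So every fixed query satisfies
\[
\E\langle\psi,f_U\rangle^2\le\big(\E\langle f_U,f_{U'}\rangle^2\big)^{1/2}\le r^2d^{-\ell/4}\le d^{-\ell/5}
\]
when $r_0$ is large. Thus $|\langle\psi,f_U\rangle|>d^{-\ell/20}$ has probability at most $d^{-\ell/10}$.

Fix the randomness of the algorithm and answer $0$ to each of its at most $d^{\ell/20}$ queries. Treat its normalized output $\hat f/\|\hat f\|$ (or $0$ if $\hat f=0$) as one more query. With probability at least $1-2d^{-\ell/20}\ge0.9$, the answer $0$ is valid for all of them at tolerance $d^{-\ell/20}$. In that case $\|\hat f-f_U\|^2\ge\|f_U\|^2-d^{-\ell/10}\ge2$, so the loss is at least $1$. \qed

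\end{document}
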